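# Forward investment-consumption games in factor markets and a critical consumption preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-player and mean field investment-consumption games of dos Reis and Platonov in a market driven by a non-degenerate diffusion on a closed $d$-dimensional manifold. The agents' power-type forward performance processes are functions of time and of this factor. Existence of such equilibria turns out to depend on the number of factors, through the consumption preference $\kappa\neq0$.

We first allow arbitrary correlations and finitely many agents or types, assuming risk aversion above one, moderate competition and an explicit impatience condition. A stationary equilibrium then exists for every $\kappa$ if $d\le2$, and for $\kappa>-1/(d-2)$ if $d\ge3$. Under the same assumptions existence can fail for every $\kappa\le-4/(d-2)$.

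When the factor can be hedged, the second bound is the sharp one. For $-4/(d-2)<\kappa<0$ there is always an equilibrium with bounded consumption rates. At $\kappa=-4/(d-2)$ an arbitrarily small perturbation of the interest rate in a Merton market can leave none. For a homogeneous mean field population whose assets are uncorrelated with the factor, the same holds with $\kappa$ multiplied by a competition-adjusted risk tolerance. Competition alone can therefore destroy these equilibria.

## 1 Introduction

This paper concerns fund managers who specialise in different assets, compare their wealth and consumption with those of their peers, and rank strategies by forward performance processes (FPPs). Our starting point is the model of dos Reis and Platonov [7], which brings the games of [16, 17] into the forward framework of [14, 19].

In that model an agent has power utilities from wealth and from consumption, each carrying a time-dependent weight. Time consistency gives one equation for the two weights, and [7] closes the model by taking them to be $f$ and $f^{1-\kappa}$. The parameter $\kappa$ is the *market-risk relative consumption preference*, and $\kappa=1$ is the classical case. With constant market coefficients the equilibrium is explicit and exists for every $\kappa<0$, the regime on which the economic discussion of [7] concentrates. Random coefficients, FPPs with volatility, ergodic problems, agent-specific values of $\kappa$ and the comparison with Epstein–Zin preferences are left open there.

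The standard way to combine random coefficients with utility volatility is to seek FPPs in *factor form*, that is, as functions of the state of the economy. For one investor without consumption, Liang and Zariphopoulou [18] construct them from ergodic BSDEs. Chong and Liang [5] include consumption with a deterministic weight, using an infinite-horizon BSDE with monotone driver. Under competition, [1] treats random coefficients and FPPs without volatility. Closest to us are Broux-Quemerais, Matoussi and Zhou [4]. They add an exogenously given utility volatility to the constant-coefficient game, and establish admissibility of the $n$-player equilibrium in a restricted setting. In factor form the volatility is instead an unknown.

Two difficulties result. First, the equilibrium equations form a system with quadratic growth in the gradient, as in backward portfolio games [9, 10]. Second, for $\kappa<0$ the consumption term has the sign opposite to the one needed for a comparison principle. The second difficulty does not arise for Epstein–Zin preferences, whose games are studied in [6] and whose forward version is introduced in [2]. We show that it is a real obstruction.

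Set $\kappa_d=-4/(d-2)$ for $d\ge3$ and $\kappa_d=-\infty$ for $d\le2$. Unless stated otherwise, the factor lives on a closed $d$-manifold, equilibria are in factor form, and there are finitely many agents or types. The risk tolerance $\delta$ and competition weight $\theta$ satisfy $\theta|1-\delta|<1$, and $\kappa\ne0$. The initial weight of consumption relative to wealth is determined as part of the equilibrium. **Our contributions are the following.**

(I) We prove existence of a stationary equilibrium in general incomplete markets, for agents with $\delta<1$ and $\theta(1-\delta)<\delta$ who satisfy an explicit impatience condition. For $d\le2$ the preferences $\kappa_i$ are arbitrary and may differ between agents. For $d\ge3$ and a common $\kappa$ we need $\kappa>-1/(d-2)$ (Theorems 3.6 and 4.2). The main tool is a Liouville theorem for the quadratic system.

(II) If the factor can be hedged and $\kappa$ is common, the game reduces to Lane–Emden equations with exponent $1-\kappa$. For $\kappa>\kappa_d$ we give a necessary and sufficient condition for a stationary equilibrium. For $\kappa_d<\kappa<0$ an equilibrium with bounded consumption rates always exists (Theorem 3.8). The same holds for a homogeneous mean field population whose assets are uncorrelated with the factor, with $\kappa\delta/(1-\theta(1-\delta))$ in place of $\kappa$ (Theorem 4.2).

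(III) The value $\kappa_d$, which corresponds to the critical Sobolev exponent, cannot be improved. For $\kappa<0$, all games of the two kinds in (II) with risk tolerances below one have an equilibrium with bounded consumption rates *if and only if* $\kappa>\kappa_d$. For every $\kappa\le\kappa_d$ there is a counterexample satisfying the preference and impatience assumptions of (I) (Theorem 5.1 and Corollary 5.2).

(IV) Without competition, and when $\kappa>0$ and $1+\kappa(\delta-1)>0$, the forward utility from wealth solves the Epstein–Zin dynamic programming equation with elasticity of intertemporal substitution (EIS) $1+\kappa(\delta-1)$ (Proposition 6.1).

For general correlations we do not settle the range $\kappa_d<\kappa\le-1/(d-2)$.

Several tools are borrowed. The power transformation is that of [23]. Blow-up estimates and the scalar Liouville theorem are due to Gidas and Spruck [11, 12]. Combining one-sided inequalities for different linear combinations of the unknowns is an idea from the theory of Bellman systems [3, 22]. The critical counterexample rests on the Kazdan–Warner identity [15]. The three-dimensional supercritical one adapts the estimates on spheres of Serrin–Zou [20] and Souplet [21].

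**Organisation of the paper.** Section 2 sets up the market. Sections 3 and 4 treat the finite-player and mean field games, and Section 5 gives the non-existence results. Section 6 interprets them and Section 7 lists open questions. The longer proofs are in the appendices.

## 2 Asset specialisation and relative concerns in a factor market

**The market.** Let $W$ be an $N$-dimensional Brownian motion with its augmented filtration. Let $M$ be a compact connected smooth manifold without boundary, of dimension $d\ge1$. The factor solves
$$dY_t=E_0(Y_t)\,dt+\sum_{l=1}^N E_l(Y_t)\circ dW^l_t,$$
where the vector fields are smooth and $E_1,\dots,E_N$ span every tangent space.

Write $Dv=(E_1v,\dots,E_Nv)$ for the volatility of $v(Y)$, and let $\mathcal Z(y)\subset\mathbb R^N$ be the space of all vectors $Dv(y)$. In the Riemannian metric for which $|\nabla v|=|Dv|$, the generator of $Y$ has the form $L=\frac12\Delta+b\cdot\nabla$.

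The interest rate is $r(Y_t)$. Agent $i\in\{1,\dots,n\}$ trades assets with excess returns $\mu_i(Y_t)$ and volatility matrix $\Sigma_i(Y_t)$ of full row rank. All these functions are smooth. Let $R_i(y)$ be the row space of $\Sigma_i(y)$, let $\Pi_i(y)$ be the orthogonal projection onto it, and put $\lambda_i=\Sigma_i^\top(\Sigma_i\Sigma_i^\top)^{-1}\mu_i\in R_i$. The market of [7] has constant coefficients and one stock per agent.

**Agents' wealth.** We describe a portfolio by the volatility $\pi^i_t\in R_i(Y_t)$ of its return, and consumption by its rate $c^i_t>0$ per unit of wealth. A progressively measurable pair is *admissible* if $\mathbb E\int_0^t(|\pi^i_s|^2+|c^i_s|^2)ds<\infty$ for all $t$. Wealth satisfies
$$d\log X^i=g^i\,dt+\pi^i\cdot dW,\qquad g^i=r+\pi^i\cdot\lambda_i-\tfrac12|\pi^i|^2-c^i .$$

**The agents' interaction.** Let $G_{ij}=1/(n-1)$ for $j\ne i$ and $G_{ii}=0$. The geometric averages $\widetilde X^i$ and $\tilde c^i$ over the competitors of agent $i$ satisfy $d\log\widetilde X^i=\bar g^i\,dt+\bar\pi^i\cdot dW$ and
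$$\bar g^i=\sum_jG_{ij}g^j,\qquad \bar\pi^i=\sum_jG_{ij}P\pi^j,\qquad \log\tilde c^i=\sum_jG_{ij}\log c^j. \tag{2.1}$$
Here $P$ is the identity. It becomes a projection in Section 4. Relative wealth and consumption are $\widehat X^i=X^i(\widetilde X^i)^{-\theta_i}$ and $\hat c^i=c^i(\tilde c^i)^{-\theta_i}$.

Agent $i$ has risk tolerance $\delta_i>0$ with $\delta_i\neq1$, competition weight $\theta_i\in[0,1]$, discount rate $\rho_i\ge0$ and consumption preference $\kappa_i\ne0$. Put
$$\alpha_i=1-\frac1{\delta_i},\qquad a_i=\theta_i(1-\delta_i),\qquad A=I-\operatorname{diag}(a)G,\qquad \Gamma=A^{-1}\operatorname{diag}(\kappa)A .$$
We assume throughout that $|a_i|<1$, so $A$ is invertible. For a common $\kappa$ we have $\Gamma=\kappa I$.

## 3 The finite player forward game

### 3.1 Forward relative performance

For a positive Itô process $f^i$, set
$$U^i(x,t)=f^i_t\,\frac{x^{\alpha_i}}{\alpha_i},\qquad V^i(x,t)=(f^i_t)^{1-\kappa_i}\,\frac{x^{\alpha_i}}{\alpha_i},$$
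$$Q^i_t=e^{-\rho_it}U^i(\widehat X^i_t,t)+\int_0^te^{-\rho_is}V^i(\hat c^i_s\widehat X^i_s,s)\,ds .$$
We only consider strategies for which the integral is finite. Dividing by $f_0^i$ gives the normalisation of [7], with their weight $\epsilon_i$ equal to $(f^i_0)^{\kappa_i}$. We do not prescribe this weight.

**Definition 3.1 (Forward relative performance).** Fix the benchmark $(\widetilde X^i,\tilde c^i)$. The pair $(U^i,V^i)$ is a *forward relative performance* with *optimal strategy* $(\pi^i,c^i)$ if $Q^i$ is a local supermartingale for every admissible strategy and a local martingale for $(\pi^i,c^i)$.

### 3.2 Best responses

We drop the index $i$ in this subsection and write $d\log f=\gamma\,dt+Z\cdot dW$.

**Proposition 3.2 (Best responses).** *Let $(\pi,c)$ be admissible. Then $(U,V)$ is a forward relative performance with optimal strategy $(\pi,c)$ if and only if, $dt\otimes d\mathbb P$-a.e.,*
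$$\pi=\delta\lambda+\Pi(a\bar\pi+\delta Z),\qquad c=\tilde c^{\,a}f^{-\kappa\delta}, \tag{3.1}$$
$$\delta\gamma=g-a\bar g-\delta\big(r-\rho+\tfrac12|\vartheta|^2\big),\qquad\text{where }\ \delta\vartheta=\pi-a\bar\pi-\delta Z . \tag{3.2}$$

*Proof.* Put $\widetilde Z=Z-\alpha\theta\bar\pi$. By Itô's formula the drift of $Q$ is $e^{-\rho t}f\widehat X^\alpha\,\Phi(\pi,c)$, where
$$\Phi=\frac1\alpha\Big(\gamma-\rho+\tfrac12|\widetilde Z+\alpha\pi|^2\Big)+r+\pi\cdot\lambda-\tfrac12|\pi|^2-c-\theta\bar g+\frac1\alpha f^{-\kappa}\tilde c^{-\theta\alpha}c^\alpha .$$
Definition 3.1 holds exactly when $(\pi,c)$ maximises $\Phi$ a.e. and the maximum is zero. For necessity, test with the countably many strategies $(\pi+\Pi\xi,sc)$ with $\xi\in\mathbb Q^N$ and rational $s>0$.

The function $\Phi$ is strictly concave on $R\times(0,\infty)$, and its first-order conditions are (3.1). At that point the last term equals $c/\alpha$. Moreover $\widetilde Z+\alpha\pi=\pi-\vartheta$ and $\Pi\vartheta=\lambda$. Substituting gives
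$$\delta\alpha\Phi=\delta\big(\gamma+r-\rho+\tfrac12|\vartheta|^2\big)-g+a\bar g,$$
which vanishes exactly under (3.2). ∎

### 3.3 The forward Nash equilibrium

**Definition 3.3 (Equilibrium in factor form).** An *equilibrium* consists of smooth positive functions $f_i$ on $[0,\infty)\times M$ and admissible strategies $(\pi^i,c^i)$ such that Definition 3.1 holds for each $i$, with $f^i_t=f_i(t,Y_t)$ and the benchmark (2.1). It is *stationary* if the $f_i$ do not depend on $t$. It is *bounded* if all the $c^i$ are bounded by a constant.

For $y\in M$ and $z\in\mathcal Z(y)^n$, define $\pi_i(y,z)$ and $\vartheta_i(y,z)$ by
$$\pi_i=\delta_i\lambda_i+\Pi_i\zeta_i,\qquad \delta_i\vartheta_i=\pi_i-\zeta_i,\qquad \zeta_i=a_i\sum_jG_{ij}P\pi_j+(Az)_i . \tag{3.3}$$
Since $|a_i|<1$, the equation for $\pi$ is a contraction in the norm $\max_i|\pi_i|$. Its solution is smooth in $y$ and linear in $(\lambda,z)$. Set
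$$H_i(y,z)=\tfrac12|\pi_i|^2-\pi_i\cdot\lambda_i-r+\sum_j(A^{-1})_{ij}\,\delta_j\big(r-\rho_j+\tfrac12|\vartheta_j|^2\big), \tag{3.4}$$
and $\beta_i(y)=-H_i(y,0)$.

**Proposition 3.4.** *Through $(Av)_i=\delta_i\log f_i$, equilibria correspond to smooth solutions of*
$$\partial_tv_i+Lv_i+H_i(y,Dv)+e^{-(\Gamma v)_i}=0\quad\text{on }[0,\infty)\times M,\qquad i=1,\dots,n. \tag{3.5}$$
*The equilibrium strategies are $\pi^i=\pi_i(Y,Dv)$ and $c^i=e^{-(\Gamma v)_i}$.*

*Proof.* We have $\delta_iZ^i=(ADv)_i$ and $\delta_i\gamma^i=(A(\partial_t+L)v)_i$. By (2.1), the conditions (3.1) for all agents become (3.3) and $A\log c=-\operatorname{diag}(\kappa)Av$.

Since $g^i-a_i\bar g^i=(Ag)_i$, applying $A^{-1}$ to (3.2) gives (3.5) along $(t,Y_t)$. It then holds everywhere, because $Y_t$ has full support for $t>0$.

Conversely, the strategies built from a solution of (3.5) are bounded on bounded time intervals, hence admissible. Proposition 3.2 shows that they are optimal. ∎

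With constant coefficients, a common $\kappa$ and $v$ independent of $y$, equation (3.5) is the logistic equation $\dot c^i=\kappa c^i(c^i-\beta_i)$ solved in [7].

**Assumption 3.5.** For every $i$ we have $\delta_i<1$ and $a_i<\delta_i$, and
$$\delta_i\rho_i+(1-\delta_i)(1-\theta_i)\,r>\frac{a_i\delta_i}{2(\delta_i-a_i)}\sum_jG_{ij}|\lambda_j|^2\qquad\text{on }M .$$

The condition $a_i<\delta_i$ holds for all $\theta_i$ when $\frac12<\delta_i<1$. The displayed impatience condition holds when $\rho_i$ is large enough.

**Theorem 3.6.** *Let Assumption 3.5 hold. If $d\ge3$, suppose also that*
$$\sum_j\max(-\Gamma_{ij},0)<\frac1{d-2}\qquad\text{for every }i. \tag{3.6}$$
*Then a stationary equilibrium exists. For a common $\kappa$, condition (3.6) reads $\kappa>-1/(d-2)$.*

*Proof.* See Appendix A. ∎

### Equilibrium when the factor can be hedged

**Definition 3.7.** The game is *reducible with index $\tau>0$* if $\kappa$ is common to all agents and, for $z\in\mathcal Z(y)^n$,
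$$H_i(y,z)=\frac{|z_i|^2}{2\tau}+\ell_i(y)\cdot z_i-\beta_i(y)$$
with smooth functions $\ell_i$.

Call the factor *hedgeable* if $\mathcal Z(y)\subset R_i(y)$ for all $i$ and $y$. For instance, everyone may trade futures on the factor besides her own stock. The competitors' stocks can remain unhedgeable. In this case (3.3) gives $\pi_i(y,z)=\pi_i(y,0)+z_i$ and $\vartheta_i(y,z)=\vartheta_i(y,0)$. Hence a game with a hedgeable factor and a common $\kappa$ is reducible, with $\tau=1$ and $\ell_i=\pi_i(\cdot,0)-\lambda_i$.

In a reducible game, put $\varphi_i=e^{v_i/\tau}$ and $L_i=L+\ell_i\cdot D$. Then (3.5) becomes
$$\tau(\partial_t+L_i)\varphi_i-\beta_i\varphi_i+\varphi_i^{\,p}=0,\qquad p=1-\kappa\tau,\qquad c^i=\varphi_i^{\,p-1}. \tag{3.7}$$
For $d\geq3$, the inequality $\kappa\tau>\kappa_d$ means $p<(d+2)/(d-2)$. Let $\Lambda_i$ be the principal eigenvalue of $-\tau L_i+\beta_i$.

**Theorem 3.8.** *Let the game be reducible with index $\tau$.*

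1. *If some $\Lambda_i\le0$, there is no stationary equilibrium. If in addition $\kappa>0$, there is no equilibrium at all.*
2. *If all $\Lambda_i>0$ and $\kappa\tau>\kappa_d$, there is a stationary equilibrium. For $\kappa>0$ there is exactly one.*
3. *If $\kappa_d<\kappa\tau<0$, there is a bounded equilibrium, whatever the signs of the $\Lambda_i$.*

*Proof.* See Appendix B. ∎

## 4 The mean field forward game

### 4.1 Types and the market

Now $i=1,\dots,n$ labels the types in a continuum of agents, with masses $\varpi_i>0$ summing to one. The case $n=1$ is allowed. Split $W=(B,W')$, where $B$ is common to all agents and each agent has an independent copy of $W'$. The factor is driven by $B$ alone.

Let $P$ be the projection onto the coordinates of $B$, so that $Pz=z$ on $\mathcal Z(y)$. As in [7], the benchmark is
$$\log\widetilde X_t=\sum_j\varpi_j\,\mathbb E[\log X^j_t\mid\mathcal F^B_t],\qquad \log\tilde c_t=\sum_j\varpi_j\,\mathbb E[\log c^j_t\mid\mathcal F^B_t]. \tag{4.1}$$

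### 4.2 The mean field equilibrium

**Definition 4.1.** A *mean field equilibrium* consists of functions $f_i$ as in Definition 3.3 and admissible $\mathbb F^B$-adapted strategies such that Definition 3.1 holds for every type against the benchmark (4.1). A deviating agent may use any admissible strategy and does not affect the benchmark.

Adaptedness to $\mathbb F^B$ is no restriction. By (3.1), every best response of a factor-form criterion to an $\mathbb F^B$-adapted benchmark has this property.

**Theorem 4.2.** *With $G_{ij}=\varpi_j$ and $P$ as above, Proposition 3.4 and Theorems 3.6 and 3.8 hold for mean field equilibria. The game is reducible in each of the following cases:*

1. *the factor is hedgeable and $\kappa$ is common, with $\tau=1$;*
2. *there is a single type and the factor is uncorrelated with its assets, meaning $\mathcal Z(y)\perp R(y)$ for all $y$, with*
$$\tau=\frac{\delta}{1-\theta(1-\delta)}. \tag{4.2}$$

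*Proof.* For $\mathbb F^B$-adapted strategies, conditioning in (4.1) removes the integrals against $W'$ and gives (2.1). The proofs of the three results use only that $G$ is a stochastic matrix and that $P$ is an orthogonal projection fixing each $\mathcal Z(y)$. The computation for a hedgeable factor is also unchanged.

In the second case $A=1-a$. Then (3.3) gives $\pi(y,z)=\pi(y,0)$ and $\vartheta(y,z)=\vartheta(y,0)-z/\tau$. By (3.4),
$$H(y,z)=\frac{|z|^2}{2\tau}-\vartheta(y,0)\cdot z-\beta(y). \qquad ∎$$

## 5 The critical consumption preference

Fix a constant-coefficient game as in [7] with identical agents. Assume $\theta<1$, and let the interest rate be $r_0$. Assume also that $\beta_i=\beta_0>0$, which holds for large $\rho$.

A *$d$-factor extension* of this game adds independent common Brownian motions, lets them drive a factor $Y$, and replaces $r_0$ by $r(Y_t)$. Excess returns and volatilities stay the same. We consider two kinds.

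- In a *traded* extension, of either game, all agents can trade the new Brownian motions at zero risk premium. Here $\tau=1$.
- In an *untraded* extension, of the one-type mean field game, nobody can trade them. Here $\tau$ is given by (4.2).

In both cases $L_i=L$, because $\ell_i$ has no component along the new noises. By (3.4),
$$\beta(y)=\beta_0+\frac{(1-\delta)(1-\theta)}{1-a}\,\big(r(y)-r_0\big). \tag{5.1}$$
Thus every smooth function $\beta$ arises from some interest rate.

**Theorem 5.1.** *Let $d\ge3$. Fix a game as above and one of the two kinds of extension.*

1. *If $\kappa\tau=\kappa_d$, there are $d$-factor extensions with $\sup|r-r_0|$ arbitrarily small that have no bounded equilibrium.*
2. *If $d=3$ and $\kappa\tau<\kappa_3=-4$, there is a three-factor extension with no bounded equilibrium.*
3. *If $d\ge4$ and $\kappa\tau\le\kappa_4=-2$, there is a $d$-factor extension with no stationary equilibrium.*

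*In all these markets $\Lambda_i=\beta_0>0$.*

*Proof.* See Appendix C. ∎

Stationary equilibria are bounded. So for fixed $\tau$, the range of $\kappa$ in Theorem 3.8(2) is exactly the right one for $d\le4$, and that in Theorem 3.8(3) for $d\le3$. If the risk tolerance is allowed to vary, we get an equivalence in every dimension.

**Corollary 5.2.** *Let $d\ge1$ and $\kappa<0$. The following are equivalent.*

- *Every $d$-factor game with common preference $\kappa$ and all $\delta_i<1$ has a bounded equilibrium, provided it has a hedgeable factor or is a one-type mean field game with an uncorrelated factor.*
- *$\kappa>\kappa_d$.*

*Moreover, for every $\kappa\le\kappa_d$ some $d$-factor game satisfying Assumption 3.5 has no bounded equilibrium.*

*Proof.* These games are reducible with $\tau\le1$. If $\kappa>\kappa_d$, then $\kappa_d<\kappa\tau<0$ and Theorem 3.8(3) applies.

Let $\kappa\le\kappa_d$, and take $\theta=0$, $\delta<1$ and $r_0>0$. If $\kappa=\kappa_d$, use a traded extension. If $\kappa<\kappa_d$, use an untraded one with $\delta=\kappa_d/\kappa$. In both cases Theorem 5.1(1) applies. Assumption 3.5 holds once $r$ is close enough to $r_0$. ∎

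## 6 A discussion of the results

### Competition moves the threshold

In the second case of Theorem 4.2, the existence condition for $d\ge3$ and $\kappa<0$ is
$$\frac{\kappa\delta}{1-\theta(1-\delta)}>-\frac4{d-2}.$$
The numerator is the quantity that [7] interprets as the EIS of an agent without competitors. For $\delta<1$, competition lowers the left-hand side.

For example, take $d=3$, $\delta=\frac12$ and $\kappa=-6$. For $\theta<\frac12$, every market with an uncorrelated factor has a bounded equilibrium. For each $\theta\in[\frac12,1)$, some such market has none.

### What is lost beyond the threshold

For a common $\kappa<0$, Proposition 3.2 always yields equilibria outside factor form. Take zero utility volatility and solve $\dot c^i=\kappa c^i(c^i-\beta_i(Y_t))$ along each path. Those preferences depend on the whole history of the economy. In the markets of Theorem 5.1(1)–(2) such memory cannot be avoided. No smooth weights depending only on the date and the current state support bounded consumption rates.

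### The comparison with Epstein–Zin preferences

**Proposition 6.1.** *Let $\theta=0$, $\kappa>0$ and $\psi:=1+\kappa(\delta-1)>0$. Consider the Epstein–Zin aggregator [8] with risk aversion $1/\delta$ and EIS $\psi$,*
$$\mathsf F(C,u)=\kappa^{1/\psi}\,\frac{C^{1-1/\psi}}{1-1/\psi}\,(\alpha u)^{1-\kappa\delta/\psi}-\rho u .$$
*A pair $(U,V)$ in factor form is a forward performance if and only if*
$$U(X_t,t)+\int_0^t\mathsf F\big(c_sX_s,U(X_s,s)\big)\,ds$$
*is a local supermartingale for all admissible strategies making the integral finite, and a local martingale for one of them. The two optimal portfolios coincide. The Epstein–Zin consumption rate is $\kappa$ times the forward one.*

*Proof.* Divide the drift of this process by $fX^\alpha$. The result is the function $\Phi$ of Proposition 3.2, with $f^{-\kappa}c^\alpha/\alpha-c$ replaced by
$$\kappa^{1/\psi}f^{-\kappa\delta/\psi}\frac{c^{1-1/\psi}}{1-1/\psi}-c .$$
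The first expression is maximal at $c=f^{-\kappa\delta}$ and the second at $c=\kappa f^{-\kappa\delta}$. Both maxima equal $f^{-\kappa\delta}/(\delta-1)$. ∎

For $\kappa<0$ the equations cannot be matched in this way. For any Epstein–Zin aggregator with $\psi\neq1$, the maximised consumption term times $\alpha$ is a positive multiple of $\frac{\alpha}{\psi-1}f^{-(\psi-1)/\alpha}$, which decreases in $f$. The forward term is $f^{-\kappa\delta}/\delta$, which increases in $f$.

### The role of compactness

With an Ornstein–Uhlenbeck factor, stationary equilibria can fail for every negative $\kappa$.

**Proposition 6.2.** *Fix a game and a kind of extension as in Section 5, with $\kappa<0$. There is an extension by one Ornstein–Uhlenbeck factor on $\mathbb R$ that has no bounded stationary equilibrium, although $\beta\ge\beta_0$ and $r=r_0$ outside a compact set.*

*Proof.* The derivation of (3.7) as a necessary condition does not use compactness. Take $\tau L=\beta_0(\partial_y^2-y\partial_y)$ and $\beta=\beta_0(1+\chi)$. Here $\chi\ge0$ is smooth, is supported in $[-\varepsilon,\varepsilon]$, and has integral $3$. A bounded stationary equilibrium would give a bounded positive solution of
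$$u''-yu'-(1+\chi)u+u^p=0,\qquad p>1 .$$

For $y\ge\varepsilon$, boundedness implies $u'(y)=e^{y^2/2}\int_y^\infty e^{-x^2/2}(u^p-u)\,dx$, which tends to $0$. On this half-line the bounded function
$$I=u'^2-u^2+\tfrac2{p+1}u^{p+1}$$
satisfies $I'=2yu'^2\ge0$, so it converges. Hence $u$ has a limit $u_\infty$. Then $yu'\to u_\infty^p-u_\infty$, and boundedness forces $u_\infty\in\{0,1\}$. Therefore $I\le0$.

The same argument works for $y\le-\varepsilon$. So at $y=\pm\varepsilon$ we have $|u'|\le u$ and $u^{p-1}\le(p+1)/2$.

The function $w=u'/u$ satisfies
$$w'=1+\chi-u^{p-1}+yw-w^2\le1+\chi+y^2/4 .$$
For small $\varepsilon$, integrating from either endpoint gives $|w|\le5$ on $[-\varepsilon,\varepsilon]$. Thus $u$ is bounded there independently of $\varepsilon$. Integrating the equation for $w$ now gives $w(\varepsilon)-w(-\varepsilon)=3+O(\varepsilon)$. This contradicts $|w(\pm\varepsilon)|\le1$. ∎

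## 7 Open questions

Under Assumption 3.5, existence for general correlations is undecided when $\kappa_d<\kappa\le-1/(d-2)$. By Proposition A.1 it would follow from a Liouville theorem for the frozen system.

For a hedgeable factor, we do not know whether bounded time-dependent equilibria always exist when $d\ge4$ and $\kappa<\kappa_d$. We also leave open the stationary problem for $d\ge5$ and $-2<\kappa<\kappa_d$. Finally, our degree argument uses finitely many types.

## Appendix A. Proof of Theorem 3.6

We first isolate an existence principle, which is used again in Appendix B.

**Proposition A.1.** *Let $L=\frac12\Delta+b\cdot\nabla$ with $b$ smooth. Let $A=I-\operatorname{diag}(a)G$ with $G$ stochastic and $0\le a_i<1$. Let $\Gamma$ be invertible and let $k_i$ be smooth positive functions. Let $H_i=H_i^{(2)}+H_i^{(1)}-\beta_i$ be smooth in $y$, with $H_i^{(2)}$ a quadratic form and $H_i^{(1)}$ a linear form in $z$. Suppose that the following hold, for some $q,\varepsilon,C_0>0$.*

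- **(H1)** $H_i^{(2)}(y,z)\ge q|z_i|^2$.
- **(H2)** $(AH)_i(y,z)\le C_0|(Az)_i|^2-\varepsilon$.
- **(H3)** *For every $y\in M$ and all constants $k_i^0\ge0$, every $C^2$ solution on $T_yM\cong\mathbb R^d$ of the frozen system*
$$\tfrac12\Delta u_i+H^{(2)}_i(y,Du)+k_i^0e^{-(\Gamma u)_i}=0 \tag{A.1}$$
*is constant. Here $D$ is formed with the constant vectors $E_l(y)$.*

*Then $Lv_i+H_i(y,Dv)+k_ie^{-(\Gamma v)_i}=0$ has a smooth solution on $M$.*

*Proof.* For $s\in(0,1]$ let $H^s(y,z)=s^2H(y,z/s)=H^{(2)}+sH^{(1)}-s^2\beta$. Consider
$$Lv_i+H_i^s(y,Dv)+c_i=0,\qquad c_i=k_ie^{-(\Gamma v)_i}. \tag{A.2}$$
Below, $C$ is independent of $s$ and of the solution.

*Step 1. Upper bounds.* We claim that $|\nabla v_i|^2+c_i\le C$. Otherwise there are solutions $v^j$ for which
$$\eta_j^{-2}:=\max_{i,y}\big(|\nabla v^j_i|^2+c^j_i\big)\to\infty,$$
with the maximum attained at points $y_j\to y$. In normal coordinates at $y_j$, put $u^j(x)=v^j(\eta_jx)-v^j(0)$.

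These functions have locally bounded gradients and solve equations with locally bounded right-hand sides. By $W^{2,p}$ and Schauder estimates, a subsequence converges in $C^2_{\rm loc}$ to a solution $u$ of (A.1), with $k_i^0=\lim\eta_j^2c_i^j(y_j)$. It satisfies $\max_i(|\nabla u_i(0)|^2+k_i^0)=1$.

By (H3) the function $u$ is constant, and then (A.1) gives $k^0=0$. This is a contradiction.

*Step 2. Lower bounds.* Apply $A$ to (A.2) and evaluate at a maximum point of $(Av)_i$. By (H2) and $(Ac)_i\le c_i$, we get $c_i\ge\varepsilon s^2$ at that point. By Step 1 the function $\log c_i$ has bounded gradient, so $c_i\ge s^2/C$ everywhere.

Since $\Gamma$ is invertible, the solutions with $s\in[s_0,1]$ are bounded in $C^1$, for each $s_0>0$.

*Step 3. Small $s$.* Let $\mathfrak m$ be the invariant probability measure of $L$. Integrate (A.2) against $\mathfrak m$ and sum over $i$. By (H1) and Young's inequality,
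$$\int\Big(|\nabla v|^2+\sum_ic_i\Big)d\mathfrak m\le Cs^2 .$$
The gradient bound on $\log c_i$ then gives $c_i\le Cs^2$.

Since $Lv$ is bounded, $\nabla v$ is uniformly Hölder continuous. Hence $\|\nabla v\|_\infty\to0$ as $s\to0$. The estimate
$$\|\nabla v\|_\infty\le C\|Lv\|_\infty\le C\big(\|\nabla v\|_\infty^2+s^2\big)$$
now yields $\|\nabla v\|_\infty\le Cs^2$ for small $s$.

Write $v=\bar v+s^2w$, where $\bar v\in\mathbb R^n$ and $\int w\,d\mathfrak m=0$. Put $\xi_i=s^{-2}e^{-(\Gamma\bar v)_i}$. Then $(w,\xi)$ is bounded in $C^1\times\mathbb R^n$, and (A.2) becomes
$$Lw_i+s^2H_i^{(2)}(y,Dw)+sH_i^{(1)}(y,Dw)-\beta_i+\xi_ik_ie^{-s^2(\Gamma w)_i}=0 . \tag{A.3}$$

At $s=0$ this reads $Lw_i+\xi_ik_i=\beta_i$. The left-hand side is an isomorphism from pairs $(w,\xi)$, with $w\in C^{2,1/2}$ of mean zero, onto $C^{1/2}$. The solution $(w^0,\xi^0)$ has $\xi_i^0=\int\beta_i\,d\mathfrak m/\int k_i\,d\mathfrak m$. This is positive, because $(A\beta)_i\ge\varepsilon$ by (H2) and $A^{-1}\ge I$ entrywise.

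By the implicit function theorem, for small $s$ equation (A.3) has exactly one solution near $(w^0,\xi^0)$, and its linearisation there is invertible. By the bounds above and elliptic regularity, all solutions coming from (A.2) tend to $(w^0,\xi^0)$ as $s\to0$. So for some $s_0>0$, the system (A.2) with $s=s_0$ has exactly one solution, and it is non-degenerate.

*Step 4. Degree.* Solutions of (A.2) are the fixed points of the compact maps
$$v\mapsto(1-L)^{-1}\big(v+H^s(\cdot,Dv)+c\big)$$
on $C^1(M;\mathbb R^n)$. By Step 2, the Leray–Schauder degree on a large ball is constant for $s\in[s_0,1]$. By Step 3 it equals $\pm1$. Hence there is a solution for $s=1$, and it is smooth by elliptic regularity. ∎

*Proof of Theorem 3.6.* We verify (H1)–(H3) for (3.4), with $k_i=1$.

*Step 1. Condition (H1).* The quadratic part of $H$ is obtained by setting $\lambda$, $r$ and $\rho$ to zero. With $\omega_{ij}=(A^{-1})_{ij}\delta_j\ge0$,
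$$H_i^{(2)}=\tfrac12|\pi_i|^2+\tfrac12\sum_j\omega_{ij}|\vartheta_j|^2 .$$
Since $\delta_j\le1-a_j=(A\mathbf 1)_j$, we have $\sum_j\omega_{ij}\le1$.

Applying $P$ to (3.3) gives $\delta_iP\vartheta_i=(A(P\pi-z))_i$. Equivalently, $z_i=P(\pi_i-\sum_j\omega_{ij}\vartheta_j)$. By the Cauchy–Schwarz inequality,
$$H_i^{(2)}\ge\tfrac14|z_i|^2 . \tag{A.4}$$

*Step 2. Condition (H2).* From (3.3) we have $\pi_i\cdot\zeta_i=|\pi_i|^2-\delta_i\pi_i\cdot\lambda_i$. Hence
$$\tfrac12|\pi_i|^2-\pi_i\cdot\lambda_i+\tfrac{\delta_i}2|\vartheta_i|^2=\frac{|\zeta_i|^2-(1-\delta_i)|\pi_i|^2}{2\delta_i}\le\frac{|\zeta_i|^2}{2\delta_i}.$$
For any $\eta>0$,
$$|\zeta_i|^2\le(1+\eta)a_i^2\sum_jG_{ij}|\pi_j|^2+(1+\eta^{-1})|(Az)_i|^2 .$$
Put $e_i=1-(1+\eta)a_i/\delta_i$, which is positive for small $\eta$. Then
$$(AH)_i\le C_0|(Az)_i|^2+a_i\sum_jG_{ij}\Big(\pi_j\cdot\lambda_j-\frac{e_i}2|\pi_j|^2\Big)-(1-\delta_i)(1-\theta_i)r-\delta_i\rho_i .$$
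The bracket is at most $|\lambda_j|^2/(2e_i)$. For small $\eta$, Assumption 3.5 and the compactness of $M$ give (H2). By scaling in $z$ we also get
$$(AH^{(2)})_i\le C_0|(Az)_i|^2 . \tag{A.5}$$

*Step 3. The frozen system has no consumption.* Let $u$ solve (A.1). By (A.4), each $e^{u_i/2}$ is positive and superharmonic. For $d\le2$ it is therefore constant, which proves (H3).

Let $d\ge3$. Let $\bar u_i$ be the spherical mean of $u_i$ about the origin, and put $\Psi_i=e^{\bar u_i/2}$. By (A.4) and Jensen's inequality,
$$-\Delta\Psi_i\ge k_i^0\Big(\prod_j\Psi_j^{-2\Gamma_{ij}}\Big)\Psi_i .$$
Each $\Psi_j$ is radial, positive and superharmonic, so $C^{-1}|x|^{2-d}\le\Psi_j\le C$ for $|x|\ge1$. By (3.6), the product is at least $C^{-1}|x|^{-2+\eta}$ there, for some $\eta>0$.

Suppose $k_i^0>0$. Then $-\Delta\Psi_i\ge C^{-1}R^{-2+\eta}\Psi_i$ on the annulus $R<|x|<2R$. A positive supersolution can exist only if this coefficient is at most the first Dirichlet eigenvalue of the annulus, which is $C'R^{-2}$. That fails for large $R$. Hence $k^0=0$.

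*Step 4. Solutions of the frozen system are bounded.* Put $F=Au$. By (A.4) and (A.5),
$$-\Delta u_i\ge\tfrac12|\nabla u_i|^2,\qquad \Delta e^{2C_0F_i}\ge0 .$$
Testing the first inequality with the square of a cut-off function gives $\int|\nabla u_i|^2\le CR^{d-2}$ over every ball of radius $R$. By Poincaré's inequality, $u$ and $F$ belong to $\mathrm{BMO}(\mathbb R^d)$.

Write $(\cdot)_R$ for the mean over $B_R(0)$. Superharmonicity and the BMO bound give
$$u_i\ge(u_i)_R-C\quad\text{on }B_R(0).$$
The local maximum principle for non-negative subharmonic functions holds with any positive exponent [13, Theorem 9.20]. Apply it to $e^{2C_0F_i}$, with an exponent small enough for the John–Nirenberg inequality. This gives
$$F_i\le(F_i)_R+C\quad\text{on }B_R(0).$$
The constants do not depend on $R$. Since $A^{-1}\ge I$ entrywise, on $B_R(0)$ we have
$$(A^{-1})_{ii}\big(F_i-(F_i)_R\big)=u_i-(u_i)_R-\sum_{j\ne i}(A^{-1})_{ij}\big(F_j-(F_j)_R\big)\ge-C .$$
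So the oscillation of $F_i$ on $B_R(0)$ is bounded uniformly in $R$. Thus $F$ and $u$ are bounded.

*Step 5. They are constant.* If $w\ge0$ is superharmonic, the mean value inequality gives $(w)_R\le2^dw(x)$ whenever $R\ge|x|$. So the means of a bounded superharmonic function converge to its infimum.

Apply this to $u_i$ and to $-e^{2C_0F_j}$. We get $(u_i)_R\to\inf u_i$ and $(F_j)_R\to\sup F_j$. Therefore
$$\inf u_i=\sum_j(A^{-1})_{ij}\sup F_j\ge\sup u_i .$$
This proves (H3). Propositions A.1 and 3.4 complete the proof. ∎

## Appendix B. Proof of Theorem 3.8

We use the theorem of Gidas and Spruck [11]: for $d\ge3$ and $1<p<(d+2)/(d-2)$, the equation $\Delta u+u^p=0$ has no positive solution on $\mathbb R^d$. For $d\le2$ there is none for any $p$, since positive superharmonic functions are constant.

The equations (3.7) are uncoupled, so we drop the index. Let $\varphi^0>0$ be the principal eigenfunction and put $\varphi=\varphi^0w$. Then
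$$\tau(\partial_t+\hat L)w-\Lambda w+kw^p=0,\qquad \hat L=L_i+\nabla\log\varphi^0\cdot\nabla,\qquad k=(\varphi^0)^{p-1}. \tag{B.1}$$

*Step 1. Necessity.* At a minimum point of a stationary solution, $\Lambda\ge kw^{p-1}>0$.

Now let $\kappa>0$, so that $p<1$, and let $\Lambda\le0$. For any positive solution of (B.1), the function $\underline w(t)=\min_Mw(t,\cdot)$ satisfies $\tau\underline w'\le-(\min k)\,\underline w^{\,p}$ a.e. Thus $\underline w^{\,1-p}$ decreases at least linearly, which is impossible on $[0,\infty)$.

*Step 2. The case $\Lambda>0$ and $\kappa>0$.* Small constants are subsolutions of the stationary equation and large constants are supersolutions. So a positive solution exists.

Given two solutions, at a maximum point of $w_1/w_2$ we have $\hat Lw_1/w_1\le\hat Lw_2/w_2$. Hence $w_1^{p-1}\ge w_2^{p-1}$ there, that is, $w_1\le w_2$. Uniqueness follows by symmetry.

*Step 3. The case $\Lambda>0$ and $\kappa_d<\kappa\tau<0$.* For $v=\tau\log w$, the stationary equation is
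$$\hat Lv+\frac{|Dv|^2}{2\tau}-\Lambda+ke^{-\kappa v}=0 .$$
Apply Proposition A.1 with $n=1$ and $A=1$. Conditions (H1) and (H2) are immediate.

If $u$ solves (A.1), then $\phi=e^{u/\tau}$ solves $\frac\tau2\Delta\phi+k^0\phi^p=0$. The Gidas–Spruck theorem gives $k^0=0$. Then $\phi$ is positive and harmonic, hence constant. So (H3) holds.

*Step 4. The case $\Lambda\le0$ and $\kappa<0$.* For $j\ge2$, solve the time-reversed equation
$$\tau\partial_sw^j=\tau\hat Lw^j-\Lambda w^j+k(w^j)^p,\qquad w^j(0,\cdot)=1/j .$$
Comparison with $\tau x'=(\min k)x^p$ shows that $\max w^j$ reaches $1$ at a first time $S_j<\infty$. Comparison with $\tau x'=(|\Lambda|+\max k)x$ shows that $S_j\to\infty$.

By parabolic estimates, a subsequence of $w^j(S_j-t,\cdot)$ converges to a solution $w$ of (B.1) on $[0,\infty)\times M$. It satisfies $0\le w\le1$ and $\max w(0,\cdot)=1$. If $w$ vanished somewhere, the strong maximum principle and uniqueness for the time-reversed equation would give $w\equiv0$. So $w$ is positive and smooth, and $c=kw^{p-1}$ is bounded.

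Steps 1–3 prove parts 1 and 2. For part 3, use Step 3 or Step 4 for each agent, according to the sign of $\Lambda_i$. ∎

## Appendix C. Proof of Theorem 5.1

Recall that $p=1-\kappa\tau>1$.

*Step 1. From an equation to a market.* Take a closed Riemannian manifold $M$, a constant $\omega>0$, a smooth function $K>0$, and a Killing field $J$ with $JK=0$. In this appendix $\Delta$ refers to the metric of this manifold. Put $h=K^{-1/(p-1)}$ and
$$\tau L=\frac{\beta_0}\omega\big(\Delta+2\nabla\log h\cdot\nabla+J\big),\qquad \beta=\frac{\beta_0}\omega\Big(\omega-\frac{\Delta h}h\Big).$$
An isometric embedding of $M$ realises $L$ as the generator of a factor, and (5.1) determines $r$. The positive function $1/h$ is an eigenfunction of $-\tau L+\beta$ with eigenvalue $\beta_0$, so $\Lambda=\beta_0$.

For $u=(\omega/\beta_0)^{1/(p-1)}h\varphi$, equation (3.7) becomes
$$\frac{\tau\omega}{\beta_0}\,\partial_tu+\Delta u+Ju-\omega u+Ku^p=0 . \tag{C.1}$$
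Bounded equilibria give bounded positive solutions of (C.1).

*Step 2. Two reductions.*

(a) Every stationary solution satisfies $Ju=0$. To see this, multiply (C.1) by $Ju$ and integrate. Since $J$ is Killing and $JK=0$, all terms vanish except $\int(Ju)^2$. Stationary solutions therefore solve
$$-\Delta u+\omega u=Ku^p . \tag{C.2}$$

(b) If $J=0$ and (C.2) has no positive solution, then (C.1) has no bounded positive solution. Suppose $u$ is one. By parabolic estimates, $u(t,\cdot)$ is bounded in $C^{2,1/2}$ uniformly in $t\ge0$. So the energy
$$\int\Big(\tfrac12|\nabla u|^2+\tfrac\omega2u^2-\tfrac{K}{p+1}u^{p+1}\Big)$$
is bounded. Its time derivative is a positive multiple of $\int(\partial_tu)^2$.

Hence, along some $t_j\to\infty$, the functions $u(t_j,\cdot)$ converge uniformly to a non-negative solution of (C.2). By the strong maximum principle and our hypothesis, this limit is zero. Small constants are supersolutions of the time-reversed equation. Thus $u(0,\cdot)\le\max u(t_j,\cdot)\to0$, a contradiction.

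*Step 3. The critical case.* Let $p=(d+2)/(d-2)$. Take the round sphere $S^d$, with $J=0$ and $\omega=d(d-2)/4$. The Kazdan–Warner identity [15] states that every positive solution of (C.2) satisfies
$$\int_{S^d}\langle\nabla K,\nabla x_1\rangle\,u^{2d/(d-2)}=0,$$
where $x_1$ is an ambient coordinate. This is impossible for $K=1+\varepsilon x_1$ with $0<\varepsilon<1$. As $\varepsilon\to0$, we have $\beta\to\beta_0$ and hence $r\to r_0$ uniformly. Together with Step 2(b), this proves part 1.

*Step 4. A criterion in the supercritical case.* Let $M$ have dimension $k\in\{3,4\}$, and let $p>(k+2)/(k-2)$ and $\omega=1$. Suppose the metric is Euclidean on disjoint balls of radius $3$ around one or two marked points. Let $\varrho$ be the distance to the marked points.

Fix a smooth non-increasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$K=1+\eta^{-3}\chi(\varrho/\eta).$$
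Suppose that (C.1) has a positive stationary solution $u$ for arbitrarily small $\eta$. Write
$$m=\int u=\int Ku^p,\qquad \mathcal E=\int Ku^{p+1}.$$
From now on, constants do not depend on $\eta$.

The Green function of $1-\Delta$ is bounded below by a positive constant, so $u\ge m/C$. On a ball of radius $\eta$ around a marked point we therefore have
$$-\Delta u\ge\big(\eta^{-3}(m/C)^{p-1}-1\big)u .$$
Comparing with the first Dirichlet eigenvalue of that ball gives $m^{p-1}\le C\eta$. In particular $m\to0$.

On the other hand $\int K\le C$, so Hölder's inequality gives $m\le C\mathcal E^{p/(p+1)}$. Since $2p/(p+1)>1$, we reach a contradiction as soon as we prove
$$\mathcal E\le Cm^2. \tag{C.3}$$

We use Pohozaev's identity. On a Euclidean ball, the vector field
$$(x\cdot\nabla u)\nabla u-\tfrac12|\nabla u|^2x+\tfrac{k-2}2u\nabla u+\Big(\frac{Ku^{p+1}}{p+1}-\frac{u^2}2\Big)x$$
has divergence
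$$-u^2-\Big(\frac{k-2}2-\frac k{p+1}\Big)Ku^{p+1}+\frac{x\cdot\nabla K}{p+1}\,u^{p+1}.$$
The constant in brackets is positive. So, if $x\cdot\nabla K\le0$ on $B_R$ and $R\le2$, then
$$\int_{B_R}Ku^{p+1}\le C\int_{\partial B_R}\big(|\nabla u|^2+u^2\big). \tag{C.4}$$
Here the boundary term containing $u^{p+1}$ has a favourable sign and has been dropped.

Finally, put $\Omega=\{\varrho\ge\frac12\}$ and $\Omega'=\{\varrho>\frac14\}$. For small $\eta$ we have $K=1$ on $\Omega'$.

*Step 5. Three factors and $p>5$.* Take $M=\mathbb R^3/(10\mathbb Z)^3$, with $J=0$ and one marked point. Cover $M$ by the unit ball around that point and finitely many balls of radius $\frac14$ centred in $\{\varrho\ge1\}$.

For each of these balls, (C.4) holds for all $R$ between its radius and twice its radius. The corresponding spheres lie in $\Omega$. On a two-dimensional sphere, $W^{1,1}$ embeds in $L^2$. Apply this to $u$ and its first derivatives, take square roots in (C.4), and average over $R$. Summing over the balls gives
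$$\mathcal E^{1/2}\le C\|u\|_{W^{2,1}(\Omega)} .$$

Let $q=(2p+2)/(2p+1)$, so $1<q<3$. The Green function lies in $L^q$, hence $\|u\|_{L^q}\le Cm$. The interior $W^{2,q}$ estimate and interpolation between $L^1$ and $L^{(p+1)/p}$ give
$$\|u\|_{W^{2,1}(\Omega)}\le C\big(\|u^p\|_{L^q(\Omega')}+m\big)\le C\big(m^{1/2}\mathcal E^{\frac p{2(p+1)}}+m\big).$$
Therefore $\mathcal E\le C(m\,\mathcal E^{p/(p+1)}+m^2)$. By Young's inequality, $\mathcal E\le C(m^{p+1}+m^2)$, which gives (C.3).

So (C.2) has no positive solution for small $\eta$. Together with Step 2(b), this proves part 2.

*Step 6. Four factors and $3<p<5$.* Take $S^4$ with an $O(4)$-invariant metric that is Euclidean on balls of radius $3$ around the two poles. Mark both poles. Let $J$ generate the rotations $x\mapsto e^{it}x$ of $\mathbb R^4=\mathbb C^2$. This field vanishes only at the poles, and $Ju=0$ by Step 2(a).

We claim that $\operatorname{dist}(\cdot,\partial\Omega')^{2/(p-1)}u$ is bounded on $\Omega'$, uniformly in $\eta$. Otherwise, let $y_\eta$ be its maximum point. Divide $u$ by $u(y_\eta)$ and rescale around $y_\eta$ by the length $u(y_\eta)^{-(p-1)/2}$. The rescaled functions are uniformly bounded on balls whose radii tend to infinity.

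A subsequence converges to a positive solution of $\Delta u+u^p=0$ on $\mathbb R^4$. Since $J$ does not vanish on $\overline{\Omega'}$, the limit is constant in one direction. It is thus a positive solution on $\mathbb R^3$ with $p<5$, contradicting the Gidas–Spruck theorem.

Consequently $u$ solves a linear equation with uniformly bounded potential on $\{\varrho>\frac13\}$. Interior estimates give $u+|\nabla u|\le C\|u\|_{L^1}=Cm$ on $\Omega$. Applying (C.4) to the unit balls around the poles gives $\mathcal E\le C(m^2+m^{p+1})$, hence (C.3). So for small $\eta$ there is no positive stationary solution.

*Step 7. Adding factors.* Let $d\ge4$ and $\kappa\tau\le-2$, that is, $p\ge3$. We have an example $(M,\omega,K,J)$ of dimension $k\in\{3,4\}$ with no positive stationary solution. It comes from Step 3 if $p\in\{3,5\}$, from Step 6 if $3<p<5$, and from Step 5 if $p>5$. In each case the flow of $J$ is the identity at time $2\pi$.

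If $d>k$, take the product of $M$ with the flat torus $(\mathbb R/2\pi\mathbb Z)^{d-k}$, and let $K$ be independent of the torus variable. Add to $J$ a constant field on the torus whose components, together with $1$, are rationally independent.

By Step 2(a), a stationary solution on the product is invariant under the resulting flow. At times in $2\pi\mathbb Z$, this flow fixes the $M$-coordinate and has dense orbits in the torus. The solution is therefore independent of the torus variable, and it solves the stationary equation on $M$. No positive solution of that equation exists, which proves part 3. ∎
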